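# GUARANTEEING THE OPTIMAL RATE OF INPUT DATA ACQUISITION UP TO A CONSTANT: AN INDIFFERENCE-ZONE VIEW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed-budget ranking and selection when input data can be bought from several independent sources. The optimal sampling ratios, and the exponential rate $R(\boldsymbol\theta_0)$ they deliver, depend on the unknown input parameter $\boldsymbol\theta_0$. We show that a constant fraction of this rate can be guaranteed without knowing $\boldsymbol\theta_0$. Suppose the parameter space is a product, and each input family is either finite with finite divergences or a compact exponential family. For every target $\rho$, one adaptive procedure with budget $T$ errs with probability at most $\exp(-T\rho/\kappa+o(T))$ at every $\boldsymbol\theta_0$ with $R(\boldsymbol\theta_0)\ge\rho$. The constant $\kappa$ depends on the input families, but not on the number of sources, the number of solutions, or the mean surfaces. For normal sources with known variances $\kappa=4$, which cannot be improved on finite grids. On finite grids, the guarantee extends to unknown bounded means learned from normal simulation outputs with known variances. We also give a formula for the best adaptive error exponent that is exact within a factor of two.

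## 1 INTRODUCTION

A simulation model selects the right design only if its input models are accurate enough. When more input data can be purchased, the analyst must decide which sources to buy from. The answer depends on the true input parameter, which is the very thing the data are meant to reveal. This circularity is the central difficulty of input data acquisition for ranking and selection (R&S).

Kim and Song (2022) approach the problem through the most probable best (MPB) of Kim et al. (2021), the solution most likely to be optimal under the posterior. They derive the exponential rate at which this posterior probability tends to one under static sampling ratios. Maximizing over the ratios gives the *optimal rate* $R(\boldsymbol\theta_0)$. Song and Kim (2025) incorporate the cost of simulation and prove that a sequential rule converges to $\epsilon$-optimal ratios. Ungredda et al. (2022) and Wang and Zhou (2025) allocate by value of information and by central limit approximations, respectively. These results leave a basic question open. Can a procedure that does not know $\boldsymbol\theta_0$ make its *probability of false selection* (PFS) decay at a rate comparable to $R(\boldsymbol\theta_0)$?

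The existing evidence is discouraging. Procedures that track optimal ratios can have PFS exponent zero (Li and Wan 2026). Even in classical R&S, no procedure attains the static oracle rate of Glynn and Juneja (2004) on all instances (Carpentier and Locatelli 2016; Goldberger 2026). For general selection problems with $L$ sources, Degenne (2023) shows that the loss can be a factor of $L$, which is no better than equal allocation.

There are positive results for particular problems when the difficulty is known, such as best-arm identification (Audibert et al. 2010) and thresholding (Locatelli et al. 2016). Their proofs use the geometry of the problem, whereas the set of input parameters that favor a simulated solution can have any shape. Balagopalan et al. (2026) convert fixed-confidence procedures to fixed-budget ones, but they require a high-probability cost bound, which need not be governed by $R$. For finitely many hypotheses, Nitinawarat et al. (2013) bound the best adaptive exponent from both sides. Komiyama et al. (2022) and Vijayan (2025) describe it through dynamic games. We are not aware of an earlier general guarantee within a factor of $R$ that is free of $L$.

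We obtain such a guarantee under the indifference-zone principle of Bechhofer (1954), with the zone defined by the optimal rate itself. The user names a target $\rho$, or equivalently a budget and a confidence level, and asks for correct selection whenever $R(\boldsymbol\theta_0)\ge\rho$. Under the regularity conditions of Section 2, we prove the following.

1. For any set of parameters, a single min-max formula determines the best adaptive PFS exponent within a factor of two.
2. On a product parameter space, the exponent $\rho/\kappa$ is attainable uniformly over the zone, for any mean surfaces. For normal sources with known variances, $\kappa=4$.
3. On a finite grid, the guarantee persists when bounded means must be learned from normal simulation outputs, with $R$ replaced by the joint rate of Song and Kim (2025).
4. The constant four is sharp on grids. Giving up adaptivity, the target, or the product structure can each cost a factor of order $L$.

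Several ingredients are borrowed. Our procedure combines top-two sampling (Russo 2020), the between-class potential of Golovin et al. (2010), and tempered likelihoods from coding with feedback (Zigangirov 1970). Its sampling criterion is the function of Gallager (1965). The coordinate-swapping step in Lemma 2 comes from query complexity (Ambainis et al. 2018; Anshu et al. 2021). Our converse bounds use a change of measure similar to those of Komiyama et al. (2022) and Degenne (2023).

Section 2 formulates the problem, and Section 3 states the asymptotic results. Section 4 presents the procedure and its finite-budget guarantee. Section 5 adds simulation, and Section 6 shows what cannot be improved. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

There are $L$ independent sources. Source $\ell$ produces i.i.d. observations with density $f^\ell_{\theta_0^\ell}$, where $\theta_0^\ell\in\Theta^\ell$ is unknown. Each observation costs $c_\ell>0$, and we write $\bar c=\max_\ell c_\ell$ and $\underline c=\min_\ell c_\ell$. The parameter space is the product $\Theta=\Theta^1\times\cdots\times\Theta^L$.

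Solution $j\in\{1,\dots,k\}$ has mean $y_j(\boldsymbol\theta)$. The conditional optimum is $i(\boldsymbol\theta)=\arg\min_j y_j(\boldsymbol\theta)$, with ties going to the smallest index. Until Section 5, we treat the map $i(\cdot)$ as known, which corresponds to free simulation. It may be any nonconstant map.

**Assumption 1** For each $\ell$, the densities $f^\ell_a$, $a\in\Theta^\ell$, are positive on a common support, and their Kullback-Leibler (KL) divergences $D_\ell(a\|b)$ are finite.

**Assumption 2** For each $\ell$, $q>1$, and $\varepsilon>0$, the set $\Theta^\ell$ has a finite partition such that $\int (f^\ell_a)^q(f^\ell_b)^{1-q}\le e^{\varepsilon}$ whenever $a$ and $b$ lie in the same cell.

Assumption 2 holds for finite $\Theta^\ell$. Both assumptions hold for a *compact exponential family*, by which we mean a minimal exponential family whose natural parameter ranges over a compact subset of the interior of its domain. Indeed, if $A$ is the log-partition function, the integral equals $\exp\{A(qa+(1-q)b)-qA(a)-(1-q)A(b)\}$, which tends to one uniformly as $|a-b|\to0$.

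A *procedure with budget $T$* chooses sources sequentially, never spends more than $T$, and returns a solution $\hat\imath$. Let $\mathrm{PFS}_T(\boldsymbol\theta)=\mathrm P_{\boldsymbol\theta}\{\hat\imath\ne i(\boldsymbol\theta)\}$. For $\mathcal G\subseteq\Theta$, the best guaranteed exponent is

$$E^*(\mathcal G):=\sup\ \liminf_{T\to\infty}-\frac1T\log\sup_{\boldsymbol\theta\in\mathcal G}\mathrm{PFS}_T(\boldsymbol\theta),$$

where the outer supremum is over families of procedures, one for each budget. A diagonal argument shows that it is attained.

Our benchmark is the optimal rate of Kim and Song (2022), written here with unequal costs:

$$R(\boldsymbol\theta):=\max_{\boldsymbol\beta\ge\mathbf 0,\ \mathbf 1^\top\boldsymbol\beta=1}\ \inf_{\boldsymbol\xi\in\Theta:\ i(\boldsymbol\xi)\ne i(\boldsymbol\theta)}\ \sum_{\ell=1}^L\frac{\beta_\ell}{c_\ell}D_\ell(\theta^\ell\|\xi^\ell).\tag{1}$$

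The maximum exists because the objective is upper semicontinuous. For $\rho>0$, define the *preference zone* $\mathcal G_\rho:=\{\boldsymbol\theta:R(\boldsymbol\theta)\ge\rho\}$. Different points of this zone may call for entirely different sources.

## 3 ASYMPTOTIC PROPERTIES OF ADAPTIVE ACQUISITION

For a finitely supported distribution $p$ on $\Theta$, let

$$J_\ell(p):=-\log\int\prod_{\boldsymbol\theta}f^\ell_{\theta^\ell}(x)^{p(\boldsymbol\theta)}\,dx .$$

This measures how much the parameters in $p$ disagree about source $\ell$. For a unit-variance normal source, it is half the variance of $\theta^\ell$ under $p$. Call $p$ *balanced* if $p\{i(\boldsymbol\theta)=j\}\le1/2$ for every $j$, and define

$$H(\mathcal G):=\inf_{p\text{ balanced on }\mathcal G}\ \max_{1\le\ell\le L}\frac{J_\ell(p)}{c_\ell}.$$

If all points of $\mathcal G$ share one optimum, then $H(\mathcal G)=E^*(\mathcal G)=\infty$. We exclude this trivial case below.

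**Theorem 1** Under Assumptions 1 and 2, every $\mathcal G\subseteq\Theta$ satisfies $H(\mathcal G)\le E^*(\mathcal G)\le2H(\mathcal G)$.

Since $\mathcal G$ is arbitrary, Theorem 1 covers fixed-sample controlled sensing with composite hypotheses. It reduces the design of a sequential procedure to a static question: does every balanced distribution admit an informative source?

To connect $H$ with $R$, let $\bar D_\ell(a,b)=\max\{D_\ell(a\|b),D_\ell(b\|a)\}$. Let $\kappa$ be the smallest constant such that, for all $\ell$ and all finitely supported $p$,

$$\mathrm E\,\bar D_\ell(\theta^\ell,\xi^\ell)\le\frac\kappa2J_\ell(p),\qquad\boldsymbol\theta,\boldsymbol\xi\text{ independent with law }p.\tag{2}$$

Thus $\kappa$ is a maximum of one constant per family, and it does not involve $i(\cdot)$. Write $B_\ell(a,b)=-\log\int(f_a^\ell f_b^\ell)^{1/2}$ for the Bhattacharyya distance.

**Proposition 1** Under Assumption 1, inequality (2) holds for source $\ell$ with each of the following values of $\kappa$:

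(a) $4$, if the source is normal with known covariance;

(b) $4v_+/v_-$, for an exponential family with $v_-I\preceq\nabla^2A\preceq v_+I$ on the convex hull of its natural parameter set;

(c) $2\sup \bar D_\ell(a,b)/B_\ell(a,b)$ for any family, where the supremum is over pairs of distinct distributions.

In particular, $\kappa$ is finite for finite families and for compact exponential families. The following is our main result.

**Theorem 2** Suppose Assumptions 1 and 2 hold. For every map $i(\cdot)$ on the product space $\Theta$ and every $\rho>0$, there are procedures such that

$$\sup_{\boldsymbol\theta:\ R(\boldsymbol\theta)\ge\rho}\mathrm{PFS}_T(\boldsymbol\theta)\le\exp\left(-\frac{T\rho}{\kappa}+o(T)\right).$$

If $D_\ell$ is replaced by $B_\ell$ in (1), the same statement holds with $2$ in place of $\kappa$, for all such families.

For normal sources, $D_\ell/4$ is the Chernoff information, the best exponent for testing between two parameter values. So if (1) is written in terms of Chernoff information, the target is met in full, whatever the number of sources.

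Theorem 2 also links the two usual formulations of R&S. A procedure that errs with probability at most $\alpha$ everywhere must spend at least $(1-o(1))\log(1/\alpha)/R(\boldsymbol\theta)$ *on average* as $\alpha\to0$ (Garivier and Kaufmann 2016). For normal sources, a *hard* budget of $(4+o(1))\log(1/\alpha)/\rho$ suffices throughout $\mathcal G_\rho$.

In the finite-support Bayesian model of Kim and Song (2022), the rate (1) also determines the performance of the best adaptive acquisition policy, up to the factor $\kappa$.

**Corollary 1** Suppose Assumption 1 holds, $\Theta$ is finite, and the prior has full support. Let $e_T$ be the smallest prior probability that the MPB is not optimal, over all acquisition policies with budget $T$. With $R_{\min}=\min_{\boldsymbol\theta}R(\boldsymbol\theta)$,

$$\exp(-TR_{\min}-o(T))\le e_T\le\exp(-TR_{\min}/\kappa+o(T)).$$

## 4 SEQUENTIAL INPUT DATA ACQUISITION

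The procedure takes a finite set $\mathcal N\subseteq\Theta$ containing at least two different optima, and a temperature $r>1$. It ranks the sources by

$$J_{\ell,r}(p):=-\log\int\Big(\sum_{\boldsymbol\theta}p(\boldsymbol\theta)f^\ell_{\theta^\ell}(x)^{1/r}\Big)^r dx\ \ge 0.$$

---

**Algorithm 1** Tempered Top-Two Acquisition

1. Set $W(\boldsymbol\theta)=1$ for all $\boldsymbol\theta\in\mathcal N$.
2. Compute $Z_j=\sum_{\boldsymbol\theta:i(\boldsymbol\theta)=j}W(\boldsymbol\theta)$, $Z=\sum_jZ_j$, and $\Phi=(Z^2-\sum_jZ_j^2)^{1/2}$.
3. Set $p(\boldsymbol\theta)=W(\boldsymbol\theta)(Z-Z_{i(\boldsymbol\theta)})/\Phi^2$. Let $\ell$ be the smallest maximizer of $J_{\ell,r}(p)/c_\ell$.
4. If $c_\ell$ exceeds the remaining budget, return $\hat\imath=\arg\max_jZ_j$.
5. Observe $X$ from source $\ell$, multiply each $W(\boldsymbol\theta)$ by $f^\ell_{\theta^\ell}(X)^{1/r}$, and go to Step 2.

---

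The weights form a tempered posterior, and the output is its MPB. The distribution $p$ is the law of the first of two independent posterior draws, conditioned on their having different optima. The procedure never tracks the optimal ratios of a point estimate. The program (1) is used only to choose $\mathcal N$, which is $\mathcal G_\rho$ or a finite net of it.

Let $H_r(\mathcal N)$ be defined as $H(\mathcal N)$, with $J_{\ell,r}$ in place of $J_\ell$.

**Theorem 3** Suppose Assumption 1 holds.

(a) For every $T$ and every $\boldsymbol\theta\in\mathcal N$, Algorithm 1 satisfies

$$\mathrm{PFS}_T(\boldsymbol\theta)\le|\mathcal N|^r\exp\{-(T-\bar c)H_r(\mathcal N)\}.$$

(b) Suppose $\Theta$ is finite and all sources are normal with known covariances. Let $b=1+\frac12\max_{\ell,a,a'}D_\ell(a\|a')$ and $\alpha\in(0,1)$, and assume

$$T\ge\bar c+\frac4\rho\Big(\sqrt{\log(1/\alpha)}+3\sqrt{b\log|\Theta|}\Big)^2.\tag{3}$$

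Take $\mathcal N=\mathcal G_\rho$, and let $r$ be the smallest even integer above $\{b\rho(T-\bar c)/(4\log|\Theta|)\}^{1/2}$. Then $\mathrm{PFS}_T(\boldsymbol\theta)\le\alpha$ for all $\boldsymbol\theta\in\mathcal G_\rho$.

The user need not know how difficult the instance is. Given $T$ and $\alpha$, solving (3) for $\rho$ identifies a zone on which the guarantee holds.

## 5 DATA COLLECTION VERSUS SIMULATION

We now suppose that the means are unknown and must be learned from the same budget.

**Assumption 3** The set $\Theta$ is finite. A replication of Solution $j$ at $\boldsymbol\xi\in\Theta$ costs one and is normal with mean $y_j(\boldsymbol\xi)\in[-M,M]$ and variance $\lambda_j^2(\boldsymbol\xi)>0$. The variances and $M$ are known. Replications are independent of each other and of the input data.

Let $\nu_j(\boldsymbol\xi)$ be the fraction of the budget spent on simulating $(j,\boldsymbol\xi)$. For an instance $(\boldsymbol\theta,y)$ with optimum $i_0$, let $\Theta_{i_0}$ be the set of parameters at which $i_0$ has a smallest mean. The joint optimal rate of Song and Kim (2025) is

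$$R^{\rm joint}(\boldsymbol\theta,y):=\max_{\boldsymbol\beta,\boldsymbol\nu}\ \min_{\boldsymbol\xi\in\Theta}\Big\{\sum_\ell\frac{\beta_\ell}{c_\ell}D_\ell(\theta^\ell\|\xi^\ell)+1\{\boldsymbol\xi\in\Theta_{i_0}\}\min_{j\ne i_0}G_j(\boldsymbol\xi)\Big\},$$

where the fractions are nonnegative and sum to one, and

$$G_j(\boldsymbol\xi)=\frac{(y_j(\boldsymbol\xi)-y_{i_0}(\boldsymbol\xi))^2}{2\{\lambda_j^2(\boldsymbol\xi)/\nu_j(\boldsymbol\xi)+\lambda_{i_0}^2(\boldsymbol\xi)/\nu_{i_0}(\boldsymbol\xi)\}}.$$

We set $G_j(\boldsymbol\xi)=0$ if either fraction vanishes.

**Theorem 4** Suppose Assumptions 1 and 3 hold. For every $\rho>0$, there are procedures that know neither $\boldsymbol\theta$ nor $y$ and satisfy

$$\sup_{(\boldsymbol\theta,y):\ R^{\rm joint}(\boldsymbol\theta,y)\ge\rho}\mathrm{PFS}_T(\boldsymbol\theta,y)\le\exp\left(-\frac{T\rho}{\max\{\kappa,4\}}+o(T)\right).$$

Each pair $(j,\boldsymbol\xi)$ is treated as one more source, so Step 3 of Algorithm 1 also decides between collecting data and simulating. There are now $L+k|\Theta|$ sources, which is why a constant free of their number matters.

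## 6 LIMITS OF THE GUARANTEE

All examples in this section have unit costs and unit-variance normal sources, so that $\kappa=4$.

**Theorem 5**

(a) *The constant is sharp on grids.* There is a finite problem with $E^*(\mathcal G_\rho)=\rho/4$.

(b) *A loss remains on intervals.* For each $\varepsilon>0$, there are $L$, $\rho$, and a three-solution problem on $[0,1]^L$ with continuous means such that $E^*(\mathcal G_\rho)\le(3/8+\varepsilon)\rho$.

(c) *Adaptivity is needed.* For each $L\ge3$, there is a problem with $\mathcal G_\rho=\Theta$ in which every static allocation has worst-case exponent at most $\rho/(2L-2)$.

(d) *The target is needed.* For each $L$, there is a problem in which every family of procedures that is consistent on all of $\Theta$ has exponent at most $R(\boldsymbol\theta)/L$ at some $\boldsymbol\theta$ with $R(\boldsymbol\theta)=1/2$.

(e) *The product structure is needed.* For each $L\ge2$, there is a non-product $\Theta$ with $\mathcal G_\rho=\Theta$ and $E^*(\Theta)\le\rho/(L-1)$.

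(f) *The term $\log|\Theta|$ in (3) is needed.* For each $L$, there is a problem on $\{0,1\}^L$ in which $\mathrm{PFS}_T\le1/2$ on $\mathcal G_{1/16}$ requires $T\ge L/8-2\log2$.

Part (d) is the normal version of the positivity example of Degenne (2023). It shows that making no promise outside the zone is the price of Theorem 2.

Two questions remain open. For normal sources on intervals, we have only placed the best universal fraction between $1/4$ and $3/8$. Also, Algorithm 1 stores one weight for each point of $\mathcal N$. This is at most the grid size when the means are known, but the net is exponentially large in the number of unknown means in Theorem 4. We do not give an efficient implementation for that case.

## A APPENDIX: PROOFS

We write $D(Q\|f)$ for the KL divergence between densities, and omit the index $\ell$ when the source is fixed.

### A.1 Proof of Proposition 1

Let $Q_p=e^{J(p)}\prod_{\boldsymbol\theta}f_\theta^{p(\boldsymbol\theta)}$, which is a positive probability density. Expanding the logarithm gives, for any density $Q$,

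$$\sum_{\boldsymbol\theta}p(\boldsymbol\theta)D(Q\|f_\theta)=J(p)+D(Q\|Q_p).\tag{4}$$

Hence $J(p)$ is the minimum of the left side over $Q$, and it is attained at $Q_p$.

For (b), write $V=\mathrm E|\theta-\mathrm E\theta|^2$ in the natural parametrization. Then $J(p)=\mathrm EA(\theta)-A(\mathrm E\theta)\ge v_-V/2$. Also $\bar D(a,b)\le v_+|a-b|^2/2$, so $\mathrm E\bar D\le v_+V$. This proves (b). Part (a) is the case $v_-=v_+$, after whitening.

For (c), apply (4) to the uniform distribution on $\{a,b\}$ with $Q=Q_p$. This gives $2B(a,b)\le D(Q_p\|f_a)+D(Q_p\|f_b)$. Averaging over independent $a$ and $b$ drawn from $p$ yields

$$\mathrm E\,B\le J(p),\tag{5}$$

and (c) follows. ∎

### A.2 Proof of Theorem 3(a)

The distribution $p$ in Step 3 gives Solution $j$ the mass $Z_j(Z-Z_j)/\Phi^2$. Since $\Phi^2=\sum_{j\ne j'}Z_jZ_{j'}$, these masses sum to one and each is at most $1/2$. Thus $p$ is balanced, and the chosen source has $J_{\ell,r}(p)\ge c_\ell H_r(\mathcal N)$.

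Let primes denote values after observing $X$. The vector $(\Phi,Z_1,\dots,Z_k)$ has Euclidean norm $Z$. By Cauchy-Schwarz, $\Phi\Phi'+\sum_jZ_jZ_j'\le ZZ'$. Therefore

$$\Phi\Phi'\le\sum_jZ_j'(Z-Z_j)=\Phi^2\sum_{\boldsymbol\theta}p(\boldsymbol\theta)f^\ell_{\theta^\ell}(X)^{1/r}.$$

Dividing by $\Phi$ and raising to the power $r$ gives

$$(\Phi')^r\le\Phi^r\,e^{-J_{\ell,r}(p)}\,Q(X),\qquad Q:=e^{J_{\ell,r}(p)}\Big(\sum_{\boldsymbol\theta}p(\boldsymbol\theta)(f^\ell_{\theta^\ell})^{1/r}\Big)^r.$$

Here $Q$ is a probability density determined by the past. Initially $\Phi\le|\mathcal N|$, and the procedure spends more than $T-\bar c$. So at termination,

$$\Phi^r\le|\mathcal N|^re^{-(T-\bar c)H_r(\mathcal N)}\prod_tQ_t(X_t).$$

If $\hat\imath\ne i(\boldsymbol\theta)$, then $Z_{\hat\imath}\ge Z_{i(\boldsymbol\theta)}\ge W(\boldsymbol\theta)$, which implies $W(\boldsymbol\theta)\le\Phi$. Now $W(\boldsymbol\theta)^r$ is the density of the observed path under $\boldsymbol\theta$. The product $\prod_tQ_t(X_t)$ is also a probability density on paths, because the number of steps is bounded. Integrating over the event $\{\hat\imath\ne i(\boldsymbol\theta)\}$ proves the claim. ∎

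### A.3 Proof of Theorem 1

*Lower bound.* Fix $q>1$ and $\varepsilon>0$, and take the product of the partitions in Assumption 2. For each cell and each $j$, put into $\mathcal N$ one point of $\mathcal G$ that lies in the cell and has optimum $j$, if such a point exists. Run Algorithm 1 on $\mathcal N$.

Let $\boldsymbol\theta\in\mathcal G$, and let $\boldsymbol\xi\in\mathcal N$ have the same cell and optimum. Let $\Lambda$ be the likelihood ratio of the path under $\boldsymbol\theta$ to that under $\boldsymbol\xi$. There are at most $T/\underline c$ observations, so $\mathrm E_{\boldsymbol\xi}\Lambda^q\le e^{\varepsilon T/\underline c}$. Hölder's inequality gives

$$\mathrm{PFS}_T(\boldsymbol\theta)\le\mathrm{PFS}_T(\boldsymbol\xi)^{1-1/q}\,e^{\varepsilon T/(q\underline c)}.$$

By Theorem 3(a), $E^*(\mathcal G)\ge(1-1/q)H_r(\mathcal N)-\varepsilon/(q\underline c)$.

As $r\to\infty$, the power mean in $J_{\ell,r}$ decreases to the geometric mean. The integrands are dominated by $\sum_{\boldsymbol\theta\in\mathcal N}f^\ell_{\theta^\ell}$. Hence $J_{\ell,r}$ and $J_\ell$ are continuous on the simplex over $\mathcal N$, and $J_{\ell,r}\uparrow J_\ell$. The convergence is uniform by Dini's theorem, so $H_r(\mathcal N)\to H(\mathcal N)\ge H(\mathcal G)$. Letting $\varepsilon\to0$ and $q\to\infty$ gives $E^*(\mathcal G)\ge H(\mathcal G)$.

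For the upper bound, we use the following lemma. Given positive densities $Q_1,\dots,Q_L$, let $\mathrm Q$ be the law of a procedure when source $\ell$ produces data from $Q_\ell$. Call a finitely supported distribution $\mu$ on $\Theta$ *$U$-close* if

$$\sum_{\boldsymbol\theta}\mu(\boldsymbol\theta)D(Q_\ell\|f^\ell_{\theta^\ell})\le Uc_\ell\quad\text{for all }\ell.$$

**Lemma 1** Let $\mu$ be $U$-close and let $\delta>0$. Uniformly over procedures with budget $T$ and events $\mathcal E$ with $\mathrm Q(\mathcal E)\ge\delta$,

$$\max_{\boldsymbol\theta\in\operatorname{supp}\mu}\mathrm P_{\boldsymbol\theta}(\mathcal E)\ge e^{-UT-o(T)}.$$

Consequently, suppose that for every $j$ some $U$-close $\mu_j$ is supported on $\{\boldsymbol\theta\in\mathcal G:i(\boldsymbol\theta)\ne j\}$, with the same $Q_1,\dots,Q_L$. Then every procedure has $\sup_{\mathcal G}\mathrm{PFS}_T\ge e^{-UT-o(T)}$.

*Proof.* Let $S=\sum_t\sum_{\boldsymbol\theta}\mu(\boldsymbol\theta)\log(Q_{\ell_t}/f^{\ell_t}_{\theta^{\ell_t}})(X_t)$, where $\ell_t$ is the source sampled at step $t$. By Jensen's inequality,

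$$\sum_{\boldsymbol\theta}\mu(\boldsymbol\theta)\mathrm P_{\boldsymbol\theta}(\mathcal E)\ge\mathrm E_{\mathrm Q}[1_{\mathcal E}\,e^{-S}].$$

Generate each source's data in advance. Then $S=\sum_\ell S_\ell(m_\ell)$, where $m_\ell$ counts the observations from source $\ell$, and $S_\ell$ is a random walk with integrable increments of mean at most $Uc_\ell$. The strong law gives $\max_{m\le T/c_\ell}\{S_\ell(m)-Uc_\ell m\}=o(T)$ almost surely, regardless of the procedure.

Since $\sum_\ell c_\ell m_\ell\le T$, for any $\varepsilon>0$ and large $T$ we have $\mathrm Q\{S\le(U+\varepsilon)T\}\ge1-\delta/2$. The expectation above is then at least $(\delta/2)e^{-(U+\varepsilon)T}$. For the last claim, some event $\{\hat\imath=j\}$ has $\mathrm Q$-probability at least $1/k$. ∎

*Upper bound.* Let $p$ be balanced on $\mathcal G$, and take $Q_\ell=Q_p$ for each source. Let $\mu_j$ be $p$ conditioned on $i(\boldsymbol\theta)\ne j$, so that $\mu_j\le2p$. By (4), each $\mu_j$ is $U$-close with $U=2\max_\ell J_\ell(p)/c_\ell$. Lemma 1 gives $E^*(\mathcal G)\le U$, and we take the infimum over $p$. ∎

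### A.4 Proofs of Theorem 2 and Corollary 1

The product structure enters only through the next lemma.

**Lemma 2** Let $g_1,\dots,g_L$ be nonnegative functions of finitely supported distributions on $\Theta$. Suppose that, for every such $p$ and every event $\mathcal A$ with $p(\mathcal A)>0$,

$$p(\mathcal A)\,g_\ell(p(\cdot\mid\mathcal A))\le g_\ell(p)\qquad\text{and}\qquad\mathrm E_{p\otimes p}\bar D_\ell\le\frac K2\,g_\ell(p).\tag{6}$$

Then every balanced $p$ on $\mathcal G_\rho$ satisfies $\max_\ell g_\ell(p)/c_\ell\ge\rho/K$.

*Proof.* For each $\boldsymbol\theta\in\mathcal G_\rho$, fix a maximizer $\boldsymbol\beta(\boldsymbol\theta)$ of (1), and set $w_\ell(\boldsymbol\theta)=\beta_\ell(\boldsymbol\theta)/c_\ell$.

Take $\boldsymbol\theta,\boldsymbol\xi\in\mathcal G_\rho$ with different optima. Define $\boldsymbol\zeta$ by $\zeta^\ell=\theta^\ell$ if $w_\ell(\boldsymbol\theta)\ge w_\ell(\boldsymbol\xi)$, and $\zeta^\ell=\xi^\ell$ otherwise. Then $\boldsymbol\zeta\in\Theta$, and $i(\boldsymbol\zeta)$ differs from at least one of $i(\boldsymbol\theta)$ and $i(\boldsymbol\xi)$. In the first case, (1) gives

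$$\rho\le\sum_{\ell:\ w_\ell(\boldsymbol\theta)<w_\ell(\boldsymbol\xi)}w_\ell(\boldsymbol\theta)D_\ell(\theta^\ell\|\xi^\ell).$$

In the second case, it gives the corresponding bound with $\boldsymbol\theta$ and $\boldsymbol\xi$ exchanged, summed over the remaining sources. Either way,

$$\sum_\ell\min\{w_\ell(\boldsymbol\theta),w_\ell(\boldsymbol\xi)\}\,\bar D_\ell(\theta^\ell,\xi^\ell)\ge\rho.\tag{7}$$

Now draw $\boldsymbol\theta$ and $\boldsymbol\xi$ independently from a balanced $p$. Their optima differ with probability $1-\sum_jp\{i(\boldsymbol\theta)=j\}^2\ge1/2$. So the left side of (7) has expectation at least $\rho/2$.

To bound this expectation from above, fix $\ell$. Let $\mathcal A_u=\{w_\ell>u\}$ and $p_u=p(\cdot\mid\mathcal A_u)$. The minimum of the two weights exceeds $u$ exactly when both points lie in $\mathcal A_u$. By (6),

$$\begin{aligned}\mathrm E\big[\min\{w_\ell(\boldsymbol\theta),w_\ell(\boldsymbol\xi)\}\bar D_\ell\big]&=\int_0^\infty p(\mathcal A_u)^2\,\mathrm E_{p_u\otimes p_u}\bar D_\ell\,du\\&\le\frac K2\int_0^\infty p(\mathcal A_u)^2g_\ell(p_u)\,du\\&\le\frac K2g_\ell(p)\int_0^\infty p(\mathcal A_u)\,du=\frac K2\,\frac{g_\ell(p)}{c_\ell}\,\mathrm E\beta_\ell(\boldsymbol\theta).\end{aligned}$$

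Sum over $\ell$ and use $\sum_\ell\beta_\ell=1$. This gives $\rho/2\le(K/2)\max_\ell g_\ell(p)/c_\ell$. ∎

*Proof of Theorem 2.* By (4) and the nonnegativity of KL divergence,

$$J(p)\ge p(\mathcal A)\sum_{\boldsymbol\theta}p(\boldsymbol\theta\mid\mathcal A)D(Q_p\|f_\theta)\ge p(\mathcal A)J(p(\cdot\mid\mathcal A)).$$

Together with (2), this verifies (6) for $g_\ell=J_\ell$ and $K=\kappa$. Hence $H(\mathcal G_\rho)\ge\rho/\kappa$, and Theorem 1 gives the first claim.

The proof of Lemma 2 uses only that $D_\ell$ is nonnegative and vanishes on the diagonal. It therefore applies to $B_\ell$ as well, with $K=2$ by (5). ∎

*Proof of Corollary 1.* The MPB minimizes the prior probability of error under any acquisition policy. Since the prior has full support, $e_T$ is within a constant factor of $\inf\max_{\boldsymbol\theta}\mathrm{PFS}_T(\boldsymbol\theta)$, the infimum being over procedures. The upper bound on $e_T$ is Theorem 2 with $\rho=R_{\min}$, and is trivial if $R_{\min}=0$.

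For the lower bound, let $\boldsymbol\theta_*$ minimize $R$, and take $Q_\ell=f^\ell_{\theta_*^\ell}$. Linear programming duality in (1) provides an $R_{\min}$-close distribution on $\{\boldsymbol\xi:i(\boldsymbol\xi)\ne i(\boldsymbol\theta_*)\}$. Use it as $\mu_{i(\boldsymbol\theta_*)}$, and use the point mass at $\boldsymbol\theta_*$ for every other $j$. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 3(b)

Let $r>b$ be even, and define

$$g(p)=r\big(1-e^{-J_{\ell,r}(p)/r}\big)=r\Big(1-\Big\|\sum_{\boldsymbol\theta}p(\boldsymbol\theta)f_\theta^{1/r}\Big\|_{L^r}\Big).$$

Then $g\le J_{\ell,r}$. Each $f_\theta^{1/r}$ has unit norm in $L^r$, so Minkowski's inequality gives the first condition in (6).

For the second condition, draw $\theta_1,\dots,\theta_r$ independently from $p$, and write $D_{st}=D(\theta_s\|\theta_t)$. Expanding the $r$th power and completing the square,

$$e^{-J_{\ell,r}(p)}=\mathrm E\int\prod_{t=1}^rf_{\theta_t}^{1/r}=\mathrm E\exp\Big(-\frac1{r^2}\sum_{s<t}D_{st}\Big).$$

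A uniformly random perfect matching of $\{1,\dots,r\}$ contains each pair with probability $1/(r-1)$. Following Hoeffding (1963), apply Jensen's inequality to the average over matchings. Disjoint pairs are independent, so

$$e^{-J_{\ell,r}(p)}\le\big(\mathrm E\,e^{-(r-1)D_{12}/r^2}\big)^{r/2}.$$

Using $\sqrt{1-x}\le1-x/2$, then $1-e^{-x}\ge x(1-x/2)$ and $D_{12}\le2(b-1)$, we obtain

$$g(p)\ge\frac r2\,\mathrm E\big[1-e^{-(r-1)D_{12}/r^2}\big]\ge\frac12\Big(1-\frac br\Big)\mathrm ED_{12}.$$

Thus (6) holds with $K=4/(1-b/r)$, and Lemma 2 gives $H_r(\mathcal G_\rho)\ge(1-b/r)\rho/4$.

Put $s=(T-\bar c)\rho/4$ and $h=\log|\Theta|$. By (3), $\sqrt{sb/h}\ge3b$, so the prescribed $r$ exceeds $b$. It is also at most $\sqrt{sb/h}+2$. By part (a),

$$-\log\mathrm{PFS}_T\ge s-\frac{sb}r-rh\ge s-2\sqrt{sbh}-2h\ge(\sqrt s-\sqrt{bh})^2-3bh.$$

The last expression is at least $\log(1/\alpha)$ by (3). ∎

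### A.6 Proof of Theorem 4

Regard $(\boldsymbol\theta,y)$ as a point of the product space $\Theta\times[-M,M]^{k|\Theta|}$, with one normal source for each mean. The optimum $\arg\min_jy_j(\boldsymbol\theta)$ is a *known* function of this enlarged parameter. Assumptions 1 and 2 hold, and (2) holds with $\max\{\kappa,4\}$.

Let $(\boldsymbol\xi,y')$ have optimum $j\ne i_0$. Then $y'_j(\boldsymbol\xi)\le y'_{i_0}(\boldsymbol\xi)$. If $\boldsymbol\xi\in\Theta_{i_0}$, minimizing a quadratic under this constraint gives

$$\sum_{j'\in\{j,i_0\}}\nu_{j'}(\boldsymbol\xi)\frac{(y_{j'}(\boldsymbol\xi)-y'_{j'}(\boldsymbol\xi))^2}{2\lambda_{j'}^2(\boldsymbol\xi)}\ge G_j(\boldsymbol\xi).$$

All other divergence terms are nonnegative. Hence the rate (1) of the enlarged problem is at least $R^{\rm joint}(\boldsymbol\theta,y)$, and Theorem 2 applies. ∎

### A.7 Proof of Theorem 5

On a finite space, any map $i(\cdot)$ is realized by the means $y_j=1\{i(\cdot)\ne j\}$. Let $\mathbf e_\ell$ denote the $\ell$th unit vector.

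(a) Take $\Theta=\{0,1\}$ with different optima at the two points, so that $R=1/2$ at both. With $Q=N(1/2,1)$, each point mass is $1/8$-close. Lemma 1 gives $E^*\le1/8$, and Theorem 2 gives equality.

(b) We first construct a tournament. A *type* is a triple $(h,j,u)$, where $h\ne j$ are solutions in $\{1,2,3\}$ and $u\in\mathbb Z_4$. Its *label* is $j$. There are 24 types. For any two types with different labels, exactly one will *beat* the other. We require each type $(h',j',u')$ to beat the fraction

$$\frac12-\frac14\,1\{j'=h\}+\frac14\,1\{j=h'\}$$

of the four types $(h,j,\cdot)$, for $j\ne j'$. The fractions in the two directions sum to one. They are therefore realized by letting the outcome depend on whether $u-u'$ lies in a subset of $\mathbb Z_4$ of the appropriate size.

Fix $h$, and draw a type uniformly from the eight types $(h,\cdot,\cdot)$. A given type $(h',j',u')$ beats it with probability

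- $\frac12\cdot\frac12=\frac14$ if $h'=h$;
- $\frac12(\frac12+\frac14)=\frac38$ if $j'=h$;
- $\frac12\cdot\frac34=\frac38$ otherwise.

Next, give each type a block of $n$ sources, so that $L=24n$, and fix $\eta\in(0,1/2)$. Let $C_\tau\subset[0,1]^L$ consist of the points whose coordinates in the block of $\tau$ are all at most $1-2\eta$, and which have a coordinate of at least $1-\eta$ in the block of every type that beats $\tau$. These sets are closed, and they are disjoint for types with different labels. Let $y_j$ be the distance to the union of the sets $C_\tau$ with label $j$. Then $y_j$ is continuous, and the optimum on $C_\tau$ is the label of $\tau$.

An *instance of type $\tau$* has exactly one coordinate equal to one in the block of each type that beats $\tau$, and zeros elsewhere. For such an instance, allocate $(1-\eta)/n$ to each source in the block of $\tau$, and at least $\eta/24$ to each nonzero coordinate. To leave $C_\tau$, a coordinate in the block of $\tau$ must rise above $1-2\eta$, or a nonzero coordinate must fall below $1-\eta$. For large $n$, the instance therefore has rate at least

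$$\min\Big\{\frac{(1-\eta)(1-2\eta)^2}{2n},\ \frac{\eta^3}{48}\Big\}=\frac{(1-\eta)(1-2\eta)^2}{2n}=:\rho.$$

Let $\mu_h$ draw a uniform type $(h,\cdot,\cdot)$ and then a uniform instance of that type. Its instances have optimum different from $h$, and each coordinate equals one with probability at most $3/(8n)$. With all $Q_\ell=N(0,1)$, each $\mu_h$ is $3/(16n)$-close. Lemma 1 gives $E^*(\mathcal G_\rho)\le3/(16n)$, and taking $\eta$ small proves (b).

(c) Let $\Theta^1=\{2,\dots,L\}$, let the other sources have means in $\{0,1\}$, and set $i(\boldsymbol\theta)=1+\theta^{\theta^1}$. Splitting the budget equally between sources $1$ and $\theta^1$ shows that $R\ge1/4=:\rho$ everywhere.

A static allocation gives some source $\ell\ge2$ at most $T/(L-1)$ observations. Consider two parameters with $\theta^1=\ell$ that differ only in $\theta^\ell$. At one of them, the error probability is at least $\mathrm P\{N(0,1)>\frac12\sqrt{T/(L-1)}\}$. This has exponent $1/(8L-8)=\rho/(2L-2)$.

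(d) Take $\Theta=\{0,1\}^L$, with optimum $1$ at $\mathbf 0$ and $2$ elsewhere. Then $R(\mathbf e_\ell)=1/2$. With all $Q_\ell=N(0,1)$, the uniform distribution on $\{\mathbf e_1,\dots,\mathbf e_L\}$ is $1/(2L)$-close. Consistency at $\mathbf 0$ implies $\mathrm Q\{\hat\imath=1\}\to1$. By Lemma 1, $\max_\ell\mathrm{PFS}_T(\mathbf e_\ell)\ge e^{-T/(2L)-o(T)}$.

(e) Take $\Theta=\{\mathbf e_1,\dots,\mathbf e_L\}$ and $i(\mathbf e_\ell)=\ell$, so that $R=1/2=:\rho$ everywhere. With all $Q_\ell=N(0,1)$, the uniform distribution on $\Theta\setminus\{\mathbf e_j\}$ is $1/(2L-2)$-close for each $j$. Apply Lemma 1.

(f) A Hamming ball of radius $L/4$ contains at most the fraction $e^{-L/8}$ of $\{0,1\}^L$. Greedy packing therefore gives $k\ge e^{L/8}$ points at mutual Hamming distance at least $L/4$. Let $i(\boldsymbol\theta)$ index the nearest of these points.

At each of the $k$ points, changing the optimum requires changing at least $L/8$ coordinates. Equal allocation thus shows that $R\ge1/16$ there. Each observation carries at most $1/2$ nat of information about a uniformly chosen point. If the error probability is at most $1/2$, Fano's inequality gives $T/2\ge\frac12\log k-\log2$, which is the claimed bound. ∎
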